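# A DETERMINISTIC INNER/OUTER ITERATION THAT ATTAINS THE PSEUDOSPECTRAL RATE FOR PAGERANK FROM POLYLOGARITHMICALLY MANY NORM COMPARISONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic inner/outer iteration for PageRank that chooses its own step parameters, stores six complex vectors, and uses only matrix-vector products, linear combinations, and comparisons of 1-norms. Let α be the damping factor, let δ ≤ (1−α)/4, and let $e^{-\gamma}$ be the optimal convergence factor of polynomial iterations on the δ-pseudospectrum. In exact arithmetic, accuracy τ is reached with $((1+\varepsilon)\log(1/\tau)+K)/\gamma$ products and $\log(1/\tau)+K$ comparisons. Here $K$ is polynomial in $\log(1/\delta)$ and $1/\varepsilon$ and is independent of the number of pages. Scalar work is not counted. The result holds in any Banach space, for any operator of norm at most one whose δ-pseudospectrum lies in the half-plane $\operatorname{Re}z\ge\delta$. The rate is essentially optimal for Krylov methods on small perturbations of disjoint copies of the graph. The half-plane is sharp: in any wider sector, deterministic Krylov methods cannot meet both bounds.

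**Key words.** PageRank, inner/outer iterations, pseudospectra, Green's function, inner-product-free methods

**AMS subject classifications.** 65F10, 65C40, 65J10, 31A15

## 1. Introduction.

The power method for PageRank needs little memory and is easy to parallelize, but it can be slow when the damping factor α is near 1. Gray, Greif and Lau [10] (see also [9]) accelerate it by solving a sequence of problems with a smaller damping factor β. Their scheme uses only a few vectors, matrix-vector products and 1-norms. They leave open how to determine its parameters dynamically. This leads to a broader question: how fast can an iteration with such modest means be, on a graph about which nothing is known?

Existing methods give partial answers. GMRES [20] adapts optimally in the 2-norm, but $k$ steps require about $k$ vectors and order $k^2$ inner products. Optimal short recurrences exist only for special matrices [8]. Sketched GMRES [17] replaces full orthogonalization by many random linear measurements. The adaptive Chebyshev method [15] and hybrid methods [16, 21] estimate a region of the complex plane and then run a cheap polynomial iteration. They are the closest predecessors of our method, but we know of no bound on their cost of learning a near-optimal region for a general nonnormal matrix. Nevanlinna [18] recovers the spectral hull in the limit from norms of operator polynomials. Worst-case numbers of products for classes of matrices are determined in [4, 6]. Solvers that construct sparsified graphs [5, 14] use additional operations and lie outside the model considered here.

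In this paper we show that the operations of [10] suffice to attain the pseudospectral convergence rate on every graph, after a polylogarithmic overhead. Moreover, polylogarithmically many one-bit comparisons of norms supply all the information needed. The method uses no inner products, transposes or random vectors, and its bounds involve neither the dimension nor an eigenvector condition number.

There are two main ideas. First, the norms of linear combinations of the preconditioners $(I-\beta P^T)^{-1}$, for a short fixed list of complex β, reveal enough about the pseudospectrum to attain its rate. Second, every unsuccessful outer iteration yields a definite amount of information about these norms.

Section 2 describes the problem and the target rate. Section 3 contains the algorithm and its analysis. Section 4 proves two lower bounds, and Section 5 concludes.

## 2. The problem and the pseudospectral rate.

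Let $P$ be row-stochastic and let $v$ be a probability vector. The PageRank vector solves $Ax=b$, where

$$A=\tfrac12(I-\alpha P^T),\qquad b=\tfrac12(1-\alpha)v. \tag{2.1}$$

Since $\|A^{-1}\|_1\le 2/(1-\alpha)$, a relative residual τ in the 1-norm gives an error of at most τ.

More generally, let $A$ be an operator on a complex Banach space with $\|A\|\le1$. Its pseudospectrum $\Lambda_\delta$ consists of the spectrum and the points where $\|(z-A)^{-1}\|\ge1/\delta$; see [22]. We assume

$$0<\delta\le\tfrac14,\qquad \Lambda_\delta\subset\{\operatorname{Re}z\ge\delta\}. \tag{2.2}$$

For a compact set $S$, let $g_S$ be the Green's function of its exterior with pole at infinity, extended by zero. Put

$$\gamma=g_{\Lambda_\delta}(0).$$

By the Bernstein–Walsh inequality, a polynomial $p$ of degree at most $k$ satisfies

$$\max_S|p|\ge e^{-kg_S(z)}|p(z)|. \tag{2.3}$$

This is asymptotically sharp, so $e^{-\gamma}$ is the optimal convergence factor on $\Lambda_\delta$; see [7]. We use [19] for standard potential theory.

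For (2.1) in the 1-norm, $\Lambda_\delta$ lies in the disc $|z-\frac12|\le\frac\alpha2+\delta$. Hence **(2.2) holds for every graph** when $\delta\le(1-\alpha)/4$, and $\gamma\ge-\log(\alpha+2\delta)$. The rate can be much larger. For a reversible chain with smallest stationary probability $\pi_{\min}>0$, take $\delta=(1-\alpha)\sqrt{\pi_{\min}}/4$. Then $\Lambda_\delta$ lies within $(1-\alpha)/4$ of $[(1-\alpha)/2,1]$, so γ is at least a constant times $\sqrt{1-\alpha}$.

Our method starts from $b$. It may multiply a stored vector by $A$, form linear combinations, and ask whether $\|u\|\le\|w\|$ for two stored vectors. We call the last operation a *comparison*. Arithmetic is exact, and computations on scalars are not counted. Until Section 4, $C$ and $c$ denote positive absolute constants.

Set $\rho=\delta/12$ and

$$S_k=\{z:\operatorname{dist}(z,\Lambda_{\delta/2})\le k\rho\},\qquad 0\le k\le6.$$

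The reciprocal of the resolvent norm is 1-Lipschitz, so $S_6\subset\Lambda_\delta$. For $k\ge1$, $S_k$ is a union of closed discs of equal radius and is therefore regular for the Dirichlet problem.

If $F$ is holomorphic near $S_1$, then

$$\|F(A)\|\le C\delta^{-2}\max_{S_1}|F|. \tag{2.4}$$

To see this, apply Cauchy's formula to the union of the closed grid squares of side $\rho/2$ that meet $S_0$. This union lies in $S_1$. Its boundary has length at most $C/\delta$, and the resolvent there has norm at most $2/\delta$.

## 3. An inner/outer method.

Fix $0<\varepsilon\le1$ and let $L=\log(1/(\delta\varepsilon))$. Put $s_j=2^j\delta$ for $0\le j\le J$, where $J$ is the first index with $s_J\ge3$. Define

$$Q=\lceil C_2L^3/\varepsilon\rceil,\quad d=(J+1)Q,\quad \sigma=c_0\delta^2/d^2,\quad \Theta=\delta^{-C_1d},\quad \eta=\Theta^{-4/\varepsilon}.$$

The absolute constants are chosen in this order: $c_0$ small, $C_1$ large, $C_2$ large.

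The algorithm maintains a set of shifts $Z$ and its polynomial $q$. Initially,

$$Z=\{s_je^{2\pi il/Q}:0\le j\le J,\ 0\le l<Q\},\qquad q(z)=\prod_{\zeta\in Z}(1-z/\zeta).$$

For PageRank and $\zeta\ne\frac12$, the matrix $A-\zeta$ is a multiple of $I-\beta P^T$ with $\beta=\alpha/(1-2\zeta)$. Thus $Z$ is a list of complex inner damping factors.

Let $\mathcal P$ be the space of polynomials of degree at most $d+1$, and let $|f|_2$ be the Euclidean norm of the coefficients. The algorithm also maintains a positive definite Hermitian form Γ on $\mathcal P$, initially $\Gamma(f)=\Theta^{-2}|f|_2^2$. It records what has been learned about $\|(f/q)(A)\|^2$.

Let $f_z$ minimize $\Gamma(f)$ subject to $f(z)=q(z)$. It depends continuously on $z$. With $T_0=[-2,2]+i[-2,2]$, our current estimate of the pseudospectrum is

$$H=\{z\in T_0:\Gamma(f_z)\ge\sigma^2\}.$$

By scaling, for $z\in H$ we have $q(z)\ne0$ and

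$$|f(z)/q(z)|^2\le\sigma^{-2}\Gamma(f)\qquad(f\in\mathcal P). \tag{3.1}$$

**ALGORITHM 1** (inner/outer iteration)

1. $x\leftarrow0$, $r\leftarrow b$; initialize $Z$ and Γ.
2. **repeat** until $\lceil\log\tau/\log\eta\rceil$ outer iterations have been accepted
3. &emsp;Choose $p$ of least degree with $p(0)=1$ and $|pq|\le\sigma\eta$ on $H$.
4. &emsp;Compute $u=p(A)r$, $w=q(A)u$, and $x'$ with $w=b-Ax'$.
5. &emsp;**if** $\|w\|\le\eta\|r\|$, accept: $x\leftarrow x'$, $r\leftarrow w$; **else** reject and call Algorithm 2.
6. **end repeat**

Line 4 is the inner iteration. For each zero θ of $pq$, it performs the Richardson step $(x',r')\leftarrow(x'+r'/\theta,\ r'-Ar'/\theta)$, starting from $(x,r)$. All ties are broken by fixed rules.

After a rejection we examine the norm

$$\nu(f)=\max\{\|f(A)u\|/\|w\|,\ |f|_2/\Theta\}.$$

By partial fractions, $f(A)u$ is a combination of $w$, $Aw$, and solutions of $(A-\zeta)u'=w$ for $\zeta\in Z$. Because the factors of $q$ were multiplied in beforehand, these solutions require no solves.

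We use the following consequence of the ellipsoid method [11, §§4.3–4.6]. If a norm on $\mathbb R^k$ satisfies $|f|_2/\Theta\le\nu(f)\le\Theta|f|_2$, then $\operatorname{poly}(k,\log\Theta)$ tests of the form $\nu(f)\le1$ deterministically produce a quadratic form $E$ with $E\le\nu^2\le Ck^3E$. Here a test costs one comparison and at most $d+1$ products. Setting $\Gamma'(f)=(E(f)+E(if))/2$ gives a Hermitian form with

$$\Gamma'\le\nu^2\le Cd^3\Gamma'. \tag{3.2}$$

To *delete* a shift means to remove it from $Z$ and $q$ and to reset Γ to its initial value.

**ALGORITHM 2** (update after a rejection)

1. Recompute $w$ from $u$, one factor of $q$ at a time. If the factor belonging to ζ is applied to a vector $u'$ with $\|(A-\zeta)u'\|\le\frac\delta2\|u'\|$, delete ζ and **return**.
2. Compute Γ′. If $\det(\Gamma+\Gamma')\ge2\det\Gamma$, set $\Gamma\leftarrow\Gamma+\Gamma'$ and **return**.
3. Find $z\in S_1\setminus H$ by Proposition 3.2.
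4. If $|z-\zeta|\le\rho$ for some $\zeta\in Z$, delete ζ. Otherwise set $\Gamma(f)\leftarrow\Gamma(f)+|f(z)/q(z)|^2$.

If line 2 is reached, then $\|u\|\le(12/\delta)^d\|w\|$, because all shifts have modulus below 6. Hence $\nu(f)\le\Theta|f|_2$, as required for (3.2).

**THEOREM 3.1.** *Let $\|A\|\le1$ on a complex Banach space, and assume (2.2). Let $0<\varepsilon\le1$ and $0<\tau<1$. In exact arithmetic, Algorithm 1 returns $x$ with $\|b-Ax\|\le\tau\|b\|$. It stores six vectors and uses at most*

$$\frac{(1+\varepsilon)\log(1/\tau)+K}{\gamma}\ \text{ products}\qquad\text{and}\qquad \log(1/\tau)+K\ \text{ comparisons},$$

*where $K=C(L/\varepsilon)^C$. In particular, this holds for every PageRank problem in the 1-norm when $0<\delta\le(1-\alpha)/4$.*

### 3.1. Convergence of the outer iterations.

We first justify line 3 of Algorithm 2. The argument uses Goursat's subdivision of a contour. Subdivision has also been used to locate eigenvalues when resolvents can be computed [13]. Here we replace the resolvent by two polynomial approximations, neither of which needs a bound on its norm.

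**PROPOSITION 3.2.** *If line 3 of Algorithm 2 is reached, a point of $S_1\setminus H$ can be found with $O(L)$ comparisons, each preceded by at most $\deg p+d$ products.*

*Proof.* Since $\det(\Gamma+\Gamma')<2\det\Gamma$, we have $\Gamma'\le\Gamma$. Thus (3.2) gives

$$\|f_z(A)u\|\le Cd^{3/2}\sigma\|w\|\qquad(z\in T_0\setminus H).$$

Write $R=pq$, and define polynomials in $y$ by

$$h_z(y)=\begin{cases}\dfrac{R(y)-R(z)}{y-z},&z\in H,\\[2ex] \dfrac{q(y)-f_z(y)}{y-z}\,p(y),&z\in T_0\setminus H.\end{cases}$$

Let $Y(z)=h_z(A)r$. Then $(A-z)Y(z)$ equals $w-R(z)r$ in the first case and $w-f_z(A)u$ in the second. On $H$ we have $|R|\le\sigma\eta$, and the rejection means that $\eta\|r\|<\|w\|$. For small $c_0$ it follows that

$$\|(A-z)Y(z)-w\|\le10^{-4}\delta^2\|w\|\qquad(z\in T_0). \tag{3.3}$$

For a closed square $T\subset T_0$, put

$$I(T)=\frac1{2\pi i}\oint_{\partial T}Y(z)\,dz.$$

The coefficients of $h_z$ are known bounded Borel functions of $z$. Hence $I(T)$ is a known polynomial in $A$, of degree at most $\deg p+d$, applied to $r$. We evaluate it by Horner's rule.

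On $\partial T_0$ the resolvent has norm at most 1. Cauchy's formula and (3.3) give $\|I(T_0)+w\|\le\|w\|/2$. Also, $I(T)$ is the sum of the integrals for the four quarters of $T$. With at most four comparisons per subdivision, we therefore find a square $T$ of side $a\in(\rho/4,\rho/2]$ such that

$$\|I(T)\|\ge a^2\|w\|/32. \tag{3.4}$$

If $T$ missed $S_0$, the resolvent would be holomorphic near $T$ and bounded by $2/\delta$ on it. Then (3.3) would give $\|I(T)\|\le2\cdot10^{-4}a\delta\|w\|$. This contradicts (3.4), since $a>\delta/48$. So $T$ meets $S_0$, and $T\subset S_1$.

If $T$ were contained in $H$, then $Y$ would be a polynomial in $z$ on $T$, and $I(T)$ would vanish. Hence $T\setminus H$ is nonempty, and any of its points will do. □

Call $f\in\mathcal P$ *admissible* if $f/q$, after cancellation, has no pole in $S_1$ and has modulus at most 1 there. The next proof uses determinant doubling, a device familiar from online learning [1].

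**PROPOSITION 3.3.** *Every deleted shift lies in $S_2$. At most $Cd^3L$ outer iterations are rejected. At all times, every admissible $f$ satisfies*

$$\Gamma(f)\le(Q/\delta)^C. \tag{3.5}$$

*Proof.* In line 1 of Algorithm 2, $u'\ne0$ because $w\ne0$. A shift deleted there thus lies in $S_0$. A shift deleted in line 4 lies within ρ of $S_1$.

Consider a period without deletions. Each update at least doubles $\det\Gamma$. In line 2 this is tested, and in line 4 the factor is $1+1/\Gamma(f_z)>2$. Each added form is at most $\Theta^2|f|_2^2$; for line 4, use $|q(z)|\ge(\rho/6)^d$. After $k$ updates, therefore,

$$2^k\le\big((k+1)\Theta^4\big)^{d+2}.$$

This gives $k\le Cd^2\log(1/\delta)$. There are at most $d$ deletions, which proves the bound on rejections.

An admissible $f$ is bounded by $(4/\delta)^d$ on a disc of radius ρ centered at a point of the spectrum. Cauchy's estimates give $|f|_2\le\Theta$. By (2.4),

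$$\|f(A)u\|=\|(f/q)(A)w\|\le C\delta^{-2}\|w\|.$$

So $\Gamma(f)$ starts at no more than 1, increases by at most $C\delta^{-4}$ in line 2, and increases by at most 1 in line 4. The bound on $k$ gives (3.5). □

### 3.2. Convergence rate of the inner iterations.

We now show that $H$ never grows enough to spoil the rate. We need a quantitative converse of (2.3), which follows from the standard $\bar\partial$ construction.

**PROPOSITION 3.4.** *Let φ be continuous and subharmonic on $\mathbb C$, with $\varphi(y)\le k\log|y|+O(1)$ at infinity for an integer $k\ge0$. Suppose φ is harmonic on $|y-z|<t$, where $|z|\le3$ and $0<t\le1$. Then there is a polynomial $f$ of degree at most $k+1$ with*

$$|f(z)|=e^{\varphi(z)},\qquad |f(y)|\le Ct^{-2}\exp\Big(\max_{|y'-y|\le t}\varphi(y')\Big)\quad(|y|\le3).$$

*Proof.* Hörmander's theorem [12, Theorem 4.4.2] states that, for subharmonic ψ, the equation $\bar\partial\xi=\omega$ has a solution with

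$$\int|\xi|^2e^{-\psi}(1+|y|^2)^{-2}\le\int|\omega|^2e^{-\psi},$$

provided the right side is finite.

Write $\varphi=\operatorname{Re}h$ on the disc, with $h$ holomorphic. Take a cutoff χ supported in the disc, equal to 1 on $|y-z|\le t/2$, with $|\bar\partial\chi|\le C/t$. Apply the theorem with $\omega=e^h\bar\partial\chi$ and $\psi=2\varphi+2\log|y-z|$. The right side is at most $Ct^{-2}$, and the singular weight forces $\xi(z)=0$. The entire function $f=\chi e^h-\xi$ thus has the required value at $z$, and

$$\int|f|^2e^{-2\varphi}(1+|y|^2)^{-3}\le Ct^{-2}.$$

Finiteness of this integral gives the degree bound. The mean value inequality gives the pointwise bound. □

Let $g=g_{S_6}$ and $m(s)=g(-s)$ for $s>0$. Since $S_6\subset\Lambda_\delta$, and $S_6$ contains a disc of radius $\delta/2$ centered in the unit disc,

$$\gamma\le g(0)\le\log(2/\delta).$$

The half-plane assumption gives

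$$g(y)\le Cm(s)\quad(|y|\le4s),\qquad m(s)\le16\,m(s/16). \tag{3.6}$$

Indeed, up to a constant, $g$ is the logarithmic potential of a measure in the right half-plane. Replacing $y$ by $-4s+i\operatorname{Im}y$ cannot decrease its distance to any point of that half-plane. Both bounds then follow from Harnack's inequality in the left half-plane.

Let $G(y,-s)$ be the Green's function of the exterior of $S_6$ with pole $-s$, extended by zero. Put

$$W_s(y)=G(y,-s)+\log|1+y/s|.$$

This function is continuous, harmonic off $S_6$, nonnegative on $S_6$, and tends to infinity with $y$. Hence $W_s\ge0$ everywhere. Also $W_s\ge1$ for $|y|\ge4s$.

**PROPOSITION 3.5.** *For $\delta/16\le s\le1$,*

$$c\,g(0)\le m(s)\,G(0,-s)\le CL\,g(0).$$

*Proof.* By (3.6) and the maximum principle, $g\le Cm(s)W_s$ on $|y|\le4s$. Setting $y=0$ gives the first inequality.

On the circle $|y+s|=s/2$, Harnack's inequality gives $g\ge cm(s)$. Comparison with the exterior of a disc of radius $\delta/2$ in $S_6$ gives $G(y,-s)\le CL$ there. The maximum principle extends $m(s)G(y,-s)\le CLg(y)$ to the outside of this circle, which contains 0. □

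This inequality, of Ancona type [2], has a direct meaning for the splitting of [10]. With $\beta=\alpha/(1+2s)$, the number $m(s)$ is the optimal rate on $S_6$ for the inner system. By conformal invariance, $G(0,-s)$ is the optimal rate for polynomials in the outer iteration matrix. Their product is therefore independent of β in this range, up to a logarithmic factor.

In the next proof, each circle of shifts acts as a Faraday cage; compare [3]. Write $\ell=\log(Q/\delta)$.

**PROPOSITION 3.6.** *If $z\in H$, $|z|\le s_j$ and $|z'-z|\le\rho$, then $g(z')\le Cm(s_j)\ell/Q$.*

*Proof.* We may assume $z'\notin S_6$, so that $z\notin S_5$. Write $s=s_j$. Let $Z_j$ consist of the original shifts on $|\zeta|=s$ that lie outside $S_3$. None of them has been deleted, by Proposition 3.3.

Let $G_2$ be the Green's function of the complement of $S_2$, defined on each component and zero otherwise. Put

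$$U(y)=\sum_{\zeta\in Z_j}G_2(y,\zeta),\qquad q_j(y)=\prod_{\zeta\in Z_j}(1-y/\zeta).$$

The function $\varphi=U+\log|q_j|$ is continuous and subharmonic, is harmonic off $S_2$, and equals $\log|q_j|$ on $S_2$. Apply Proposition 3.4 at $z$, with $k=|Z_j|$ and $t=\rho/Q$. On a disc of radius $t$ centered in $S_1$, $|q_j|$ varies by a bounded factor. We obtain a polynomial $f$ with

$$|f(z)/q_j(z)|=e^{U(z)},\qquad \max_{S_1}|f/q_j|\le C(Q/\delta)^2.$$

The polynomial $fq/q_j$ lies in $\mathcal P$ and is admissible after division by $C(Q/\delta)^2$. Now (3.1) and (3.5) give $U(z)\le C\ell$.

Next consider

$$\Phi(y)=U(y)+\log|1-(y/s)^Q|+\log(6/\rho).$$

The singularities at $Z_j$ cancel, so Φ is harmonic off $S_3$. We claim that $\Phi\ge0$ off $S_4$. Let ζ be the root of $\zeta^Q=s^Q$ nearest to $y$. The partial fraction expansion of $1/(1-(y/s)^Q)$ gives

$$|1-(y/s)^Q|\ge|y-\zeta|/s\ge|y-\zeta|/6.$$

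This proves the claim if $|y-\zeta|\ge\rho$. Otherwise $\zeta\in Z_j$, and the disc of radius ρ about ζ misses $S_2$. Then $G_2(y,\zeta)\ge\log(\rho/|y-\zeta|)$, and the claim follows again.

Since $|z|\le s$, we have $\Phi(z)\le C\ell$. Harnack's inequality on $|y-z'|<2\rho$ gives $\Phi(z')\le3\Phi(z)$.

On $|y|=2s$ we have $\Phi\ge Q/2$ and $g\le Cm(s)$. On $\partial S_6$ we have $g=0\le\Phi$. The maximum principle on $\{|y|<2s\}\setminus S_6$ yields $g(z')\le Cm(s)\Phi(z')/Q$. □

**PROPOSITION 3.7.** *The polynomial in line 3 of Algorithm 1 always exists, and*

$$\deg p+d\le N:=(1+\varepsilon)\log(1/\eta)/\gamma.$$

*Proof.* Let $W=\sum_{j=0}^Jm(s_j/16)\,W_{s_j/16}$. Suppose $|z'-z|\le\rho$ for some $z\in H$, and let $j$ be the first index with $|z|\le s_j$.

We have $|z'|\ge s_j/4$. This is immediate for $j\ge1$. If $j=0$ and $|z'|<\delta/4$, Harnack's inequality in $\operatorname{Re}y<\delta$ gives $g(z')\ge cm(\delta)$. That contradicts Proposition 3.6 when $C_2$ is large.

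Thus $W(z')\ge m(s_j)/16$. Proposition 3.6 shows that

$$g\le\kappa W\quad\text{within distance }\rho\text{ of }H,\qquad \kappa=C\ell/Q.$$

By Proposition 3.5, $W(0)\le CL^2g(0)$. Since $\ell\le CL+\log C_2$, taking $C_2$ large gives $\kappa W(0)\le\frac\varepsilon4g(0)$.

For an integer $k\ge1$, let $\varphi=k\max(g-\kappa W,0)$. It is subharmonic, since $g-\kappa W$ is harmonic off $S_6$ and nonpositive on $S_6$. It is at most $kg$, and it vanishes within distance ρ of $H$. Harnack's inequality for $g$ and $W$ on $|y|<\delta$ shows that φ is positive, hence harmonic, on $|y|<\rho$. Proposition 3.4 gives a polynomial $p$ of degree at most $k+1$ with

$$p(0)=1,\qquad |p|\le C\rho^{-2}e^{-k(1-\varepsilon/4)g(0)}\quad\text{on }H.$$

Also $|q|\le(4/\delta)^d$ on $H$. Choose the least $k$ for which these bounds give $|pq|\le\sigma\eta$. For large $C_1$,

$$C\rho^{-2}\sigma^{-1}(4/\delta)^de^{(d+2)g(0)}\le\Theta.$$

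Since $\log\Theta=\frac\varepsilon4\log(1/\eta)$, we conclude that

$$k+1+d\le\frac{\log(1/\eta)+\log\Theta}{(1-\varepsilon/4)g(0)}\le N.\qquad\square$$

### 3.3. Computational cost of the algorithm.

*Proof of Theorem 3.1.* Propositions 3.2, 3.3 and 3.7 show inductively that every step is defined and that the algorithm terminates. Each accepted iteration reduces the residual norm by at least the factor η, so the output has the stated accuracy.

An accepted iteration costs one comparison and at most $N$ products. Together, the accepted iterations cost at most $1+\log(1/\tau)$ comparisons and $(1+\varepsilon)\log(1/\tau)/\gamma+N$ products.

There are at most $Cd^3L$ rejections. Each costs $\operatorname{poly}(d,L)$ comparisons and $O(LN)+\operatorname{poly}(d,L)$ products. The stated bounds follow from

$$d=O(L^4/\varepsilon),\qquad N=O\big(dL/(\varepsilon\gamma)\big),\qquad \gamma=O(L).$$

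Besides $x,r,u,w$, two work vectors suffice. During the inner iteration they hold $x'$ and a matrix-vector product. During Algorithm 2 they hold successive partial products or Horner iterates. □

## 4. Lower bounds.

We first examine the rate γ. On a particular graph, full GMRES can beat it, for instance by terminating early. However, no Krylov method can substantially beat it on all small perturbations of disjoint copies of that graph, whatever its storage.

**PROPOSITION 4.1.** *In (2.1), let $\frac12\le\alpha<1$ and $0<\delta\le(1-\alpha)/16$. For each $k\ge1$ there are a column-stochastic $\hat B$ and a probability vector $\hat v$ with*

$$\|\hat B-I_{4k+4}\otimes P^T\|_1\le8\delta/\alpha,$$

*such that every $x\in\operatorname{span}\{\hat v,\dots,\hat B^{k-1}\hat v\}$ satisfies*

$$\frac{\|(1-\alpha)\hat v-(I-\alpha\hat B)x\|_1}{1-\alpha}\ge\frac1{2k+2}\exp\Big(-k\gamma\Big(1+\frac{C\delta}{1-\alpha}\Big)\Big),$$

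*where $C$ is absolute.*

*Proof.* Put $B=P^T$ and $\delta'=2\delta/\alpha$. Let Λ be the δ′-pseudospectrum of $B$, so that $\gamma=g_\Lambda(1/\alpha)$. Take Fekete points $z_0,\dots,z_k$ of Λ. Lagrange interpolation gives $\max_\Lambda|f|\le\sum_j|f(z_j)|$ whenever $\deg f\le k$.

For each $j$, choose $E_j$ and $x_j$ with

$$(B+E_j)x_j=z_jx_j,\qquad \|E_j\|_1\le\delta',\qquad \|x_j\|_1=\tfrac12.$$

Splitting real and imaginary parts by sign, write $(1-2\delta')E_j=\sum_{a=0}^3i^aE_{ja}$ with $E_{ja}\ge0$. The column sums of $\sum_aE_{ja}$ are at most $\sqrt2\delta'$. Adding the same nonnegative diagonal matrix to all four terms makes them exactly $2\delta'$.

With $D$ the cyclic shift of order four, the matrix

$$B_j=(1-2\delta')I_4\otimes B+\sum_aD^a\otimes E_{ja}$$

is column-stochastic and lies within $4\delta'$ of $I_4\otimes B$. The contraction $\Pi(u_0,\dots,u_3)=\sum_ai^au_a$ satisfies $\Pi B_j=(1-2\delta')(B+E_j)\Pi$. The same splitting and padding give a probability vector $v_j$ with $\Pi v_j=x_j$. Let $\hat B=\bigoplus_jB_j$ and $\hat v=(v_0,\dots,v_k)/(k+1)$.

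The residual has the form $(1-\alpha)p(\hat B)\hat v$, with $\deg p\le k$ and $p(1/\alpha)=1$. By (2.3),

$$\|p(\hat B)\hat v\|_1\ge\frac{\sum_j|p((1-2\delta')z_j)|}{2k+2}\ge\frac1{2k+2}\exp\Big(-k\,g_\Lambda\Big(\frac1{\alpha(1-2\delta')}\Big)\Big).$$

Harnack's inequality in $\operatorname{Re}z>1+\delta'$ bounds this value of $g_\Lambda$ by $\gamma(1+C\delta/(1-\alpha))$. □

For every chain in this neighborhood, the δ-pseudospectrum of the system matrix lies in $\Lambda_{5\delta}(A)$. Thus Theorem 3.1 and Proposition 4.1 give matching rates there, up to a constant factor in δ and the displayed relative corrections.

We next show that the half-plane in (2.2) cannot be widened. The same angle separates one-sided from two-sided methods in [4]; here it governs how much information a method needs.

**THEOREM 4.2.** *Let $\pi/2<\psi_0<\pi$. There is $c>0$ such that, for arbitrarily small δ, there is a finite family of problems $(A,b)$ with*

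$$\|A\|\le1,\qquad \Lambda_\delta(A)\subset\{|z|\ge\delta,\ |\arg z|\le\psi_0\},$$

*having the following property. Suppose a deterministic method reads at most $F$ bits about the problem and returns $x=f(A)b$, where $f$ is determined by those bits and $\deg f<N$. If $\|b-Ax\|\le\|b\|/2$ throughout the family, then*

$$N(F+1)\ge\delta^{-c}/\gamma_{\min},$$

*where $\gamma_{\min}$ is the smallest value of γ in the family.*

*Proof.* Fix $\psi\in(\pi/2,\psi_0)$; constants may now depend on ψ. For small $h>0$, put

$$a=\frac\pi{2\psi}<1<a'=\frac\pi{2(\pi-\psi)},\qquad M=\lfloor h^{-(a'-a)/2}\rfloor,\qquad \delta=h^2/M.$$

Let Σ consist of the segments $\{te^{\pm i\psi}:h\le t\le1\}$ and the arc $\{e^{it}:|t|\le\psi\}$. A *gap* is one of the arcs $|t-2\pi l/M|<\pi/(2M)$, with $l$ an integer and $|l|\le M/8$. For a set $I$ of gaps, let $\Sigma_I$ be Σ with those gaps removed.

Let $A$ be multiplication by $z$ on $C(\Sigma_I)$, and let $b=1$. Then $\Lambda_\delta$ is the δ-neighborhood of $\Sigma_I$, which lies in the required region for small $h$. The family consists of the sets $I$ containing at least half of the gaps.

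*Many gaps give a large rate.* Let $\tilde g=g_{\Lambda_\delta}$. It is at least $\log(|z|/(1+\delta))$, and it is harmonic within $1/M$ of the center of each gap in $I$. By Harnack's inequality, $\tilde g\ge c/M$ within $1/(2M)$ of each such center. Poisson's formula in the half-disc $\{|z|<1-\delta,\ \operatorname{Re}z>0\}$ gives $\tilde g(1/2)\ge c|I|/M^2$.

The sector $\{0<|z-h|<3/4,\ |\arg(z-h)|<\psi\}$ misses $\Lambda_\delta$. Map it to a half-disc by $(z-h)^a$. Harnack's inequality there, and then along $[0,2h]$, gives $\tilde g(0)\ge ch^a\tilde g(1/2)$. Therefore

$$\gamma_{\min}\ge ch^a/M. \tag{4.1}$$

*Few gaps give a small rate.* Let $I$ be any set of gaps and write $g_I=g_{\Sigma_I}$. Since $\Sigma_I$ contains a segment of length $1/2$, we have $g_I\le C$ on $|z|\le2$.

Let $E=\{|z|=1,\ \operatorname{Re}z^M\le0\}$. As $E$ is the preimage of a semicircle under $z^M$, we have $g_E\le C/M$ on the unit circle. Also $2g_E-\log|z|\ge|\log|z||$. For $e^{it_0}$ in a gap, write $z=e^{\xi+it}$ and consider

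$$\Psi=(t-t_0)^2-\xi^2+2g_E(z)-\xi\qquad(|\xi|,\,|t-t_0|\le\tfrac14).$$

This function is nonnegative, harmonic off $E$, and at least $1/16$ on the boundary of the box. The subharmonic function $g_I$ vanishes on the part of $E$ in the box. Hence $g_I\le C\Psi$, and so $g_I\le C/M$ on the gaps.

In the complement of Σ, the gaps in $I$ have harmonic measure at most $C|I|/M$ as seen from $|z|=1/2$. This follows by enlarging the domain to the complement of the right unit semicircle. Thus $g_I-g_\Sigma\le C|I|/M^2$ on $|z|=1/2$.

Put $V=\max_{|z|\le h}g_I$. The maximum principle gives $g_\Sigma\le V$ in $\{h<|z|<1,\ |\arg z|<\psi\}$. The two segments cut the annulus $h<|z|<1/2$ into sectors of angles $\pi/a$ and $\pi/a'$. In the first, the outer and inner arcs have harmonic measures at most $C|z|^a$ and $C(h/|z|)^a$. In the second, the same holds with $a'$. Bounding $g_I$ on $|z|=\lambda h$ and using subharmonicity, we obtain

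$$V\le C(\lambda h)^a\big(V+|I|/M^2\big)+C(\lambda h)^{a'}+C\lambda^{-a}V.$$

Fix λ large and then take $h$ small. Since $h^{a'}\le h^a/M^2$,

$$g_I(0)\le Ch^a(|I|+1)/M^2. \tag{4.2}$$

*Counting.* If there are $M'$ gaps, the family has at least $2^{M'-1}$ members. The method has at most $2^F$ residual polynomials, so one of them, $p$, succeeds for at least $2^{M'-1-F}$ sets $I$. Their intersection $I_0$ contains at most $F+1$ gaps.

We have $p(0)=1$, $\deg p\le N$, and $|p|\le1/2$ on the union of the corresponding sets $\Sigma_I$, which is $\Sigma_{I_0}$. By (2.3), (4.2) and (4.1),

$$N(F+2)\ge cM^2h^{-a}\ge cM/\gamma_{\min}.$$

Since $M$ is at least a fixed positive power of $1/\delta$, the theorem follows. □

## 5. Conclusions.

A few vectors and polylogarithmically many comparisons of 1-norms suffice to attain the pseudospectral rate for PageRank on every graph, deterministically and with bounds independent of its size. The same is true for every operator satisfying the norm and half-plane assumptions. In any wider sector, either the overhead or the amount of information must grow as a power of $1/\delta$.

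The result is theoretical. The exponent in $K$ is large, and we report no experiments. The uncounted scalar work includes a complex Chebyshev problem on $H$ and contour integrals, although none of it depends on the number of pages. The analysis assumes exact arithmetic. A floating-point version with equally few comparisons, and a substantial reduction of $K$, are left for future work.
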